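\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=30mm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ML}{\mathrm{ML}}
\newcommand{\tw}{\operatorname{tw}}
\newcommand{\xc}{\operatorname{xc}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}

\title{Beyond odd $\beta$-cycles: a treewidth dichotomy for linear relaxations in fixed-degree binary polynomial optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Del Pia and Walter constructed an efficiently separable relaxation of the multilinear polytope of an arbitrary hypergraph that implies every valid inequality supported on a cycle hypergraph.
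We ask which other classes of supports can take the place of cycles.
For classes of bounded rank, which correspond to polynomials of fixed degree, we prove a dichotomy.
Such linear relaxations exist with size $2^{n^{o(1)}}$ for all $n$-node instances if and only if the class has treewidth $n^{o(1)}$.
Otherwise, infinitely many instances need size $2^{n^{\delta}}$ for some $\delta>0$, whatever auxiliary variables are used.
The lower bound applies even to a class of rank three whose own multilinear polytopes have polynomial-size extended formulations.
With no restriction on the rank, we give polynomial-size relaxations, separable in strongly polynomial time, for supports of bounded incidence treewidth or bounded nest-set width.
\end{abstract}

\section{Introduction}

The monomials of a polynomial in binary variables form a hypergraph $G=(V,E)$, whose edges are sets of at least two nodes.
The degree of the polynomial is the \emph{rank} of $G$, that is, the largest cardinality of an edge.
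Maximizing the polynomial is a linear optimization problem over the \emph{multilinear polytope}~\cite{DK17}
\[
  \ML(G) := \operatorname{conv}\Big\{ z\in\{0,1\}^{V\cup E} : z_e=\prod_{v\in e}z_v \ \ \forall e\in E \Big\}.
\]
We identify a vertex of $\ML(G)$ with its node values $x\in\{0,1\}^V$.

Most cutting planes for $\ML(G)$ come from a structured \emph{partial hypergraph} $H$, obtained by selecting some nodes and edges of $G$.
Every inequality valid for $\ML(H)$ is valid for $\ML(G)$, and we say that it is \emph{supported on} $H$.
Flower~\cite{DK18}, running intersection~\cite{DK21}, odd $\beta$-cycle~\cite{DD21} and spanning-tree inequalities~\cite{DeDi} arise in this way, as do cuts from decision diagrams~\cite{CoCa}.
The difficulty is that there are exponentially many candidates for $H$.
Indeed, separating flower inequalities is already NP-hard~\cite{DKS20}.

Del Pia and Walter~\cite{DW} overcame this difficulty for cycles.
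Their simple odd $\beta$-cycle inequalities can be separated in any hypergraph by shortest-path computations.
Together with polynomially many other inequalities, they imply every valid inequality supported on a cycle hypergraph.
Shortest-path duality also gives this relaxation a polynomial-size extended formulation.
This raises a general question:
\begin{quote}
For which classes $\cH$ does every hypergraph have a small linear relaxation that implies all valid inequalities supported on members of $\cH$?
\end{quote}
One might expect the answer to be the classes whose multilinear polytopes have small extended formulations.
We show that this is not the case.

\paragraph{Contribution.}
Our main result answers the question at the subexponential scale for every class of bounded rank (Theorem~\ref{thm:dichotomy}).
Relaxations of size $2^{n^{o(1)}}$ exist if and only if the members of $\cH$ with at most $n$ nodes have treewidth $n^{o(1)}$.
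No closure property of $\cH$ is assumed.
The new part is the lower bound, which holds for each support separately (Theorem~\ref{thm:lower}).
For fixed $r$ and $\varepsilon>0$ and large $n$, let $H$ have $n$ nodes, rank at most $r$ and treewidth at least $n^\varepsilon$.
Then, in an explicit instance with $2n$ nodes, every linear relaxation that implies all inequalities supported on copies of $H$ has size at least $2^{n^{\Omega(\varepsilon^2)}}$.

For graphs, large treewidth already forces $\ML(H)$ to have large extension complexity~\cite{AFHMS}.
The same holds in bounded rank if monomials with complemented variables may be added~\cite{DKbeyond}.
For multilinear polytopes of rank three it is false, as Proposition~\ref{prop:example} shows.
For the class in that proposition, each support has a compact formulation, but no compact linear relaxation handles all supports at once.

Our second result is positive and holds in arbitrary rank (Theorem~\ref{thm:separation}).
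Compact formulations of $\ML(H)$ are known when $H$ has bounded incidence treewidth~\cite{CDD} or bounded nest-set width~\cite{DKbeyond}.
We construct polynomial-size relaxations that imply all inequalities supported on such hypergraphs inside an arbitrary instance.
They can be separated in strongly polynomial time, without knowing the support or a decomposition.
For bounded treewidth and bounded rank, this was known from the Sherali--Adams hierarchy~\cite{SA,WJ,BiMu}.

\paragraph{Related techniques.}
Hiding one instance among many copies is the basis of the lower bounds for constraint satisfaction in~\cite{CLRS,KMR}.
Embedding unique disjointness by flipping disjoint blocks of variables is a known device in communication complexity~\cite{Zhang}.
Our task is to find such blocks, or a large grid, in \emph{every} bounded-rank hypergraph of large treewidth.
The closest structural result is due to Chudnovsky, Codsi, Fischer and Lokshtanov~\cite{CCFL}.
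They prove subpolynomial treewidth for graphs of bounded clique number that exclude a fixed wall and a fixed complete bipartite graph as induced minors.
We need obstructions of polynomial size, and we give a direct argument.

\paragraph{Outline.}
Section~\ref{sec:prelim} contains definitions and the results that we quote.
Section~\ref{sec:obstructions} presents two obstructions to small relaxations, and Section~\ref{sec:dichotomy} shows that large treewidth produces one of them.
Section~\ref{sec:example} relates the lower bound to extension complexity.
Section~\ref{sec:separation} gives the separation algorithm, and Section~\ref{sec:conclusions} discusses what remains open.

\section{Relaxations and supports}
\label{sec:prelim}

The \emph{size} $\xc(R)$ of a polyhedron $R$ is the least number of inequalities in a linear extended formulation of $R$.
A \emph{relaxation} for $G$ is a polyhedron $R\subseteq\mathbb{R}^{V\cup E}$ containing $\ML(G)$.
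It is \emph{exact on} a partial hypergraph $H$ if its projection onto the variables of $H$ is $\ML(H)$.
Equivalently, it implies all valid inequalities supported on $H$.
It is \emph{$\cH$-exact} if it is exact on every partial hypergraph isomorphic to a member of $\cH$.

The \emph{incidence graph} $I(H)$ has the nodes and edges of $H$ as its vertices, with $v$ adjacent to $e$ when $v\in e$.
We write $\tw(H)$ for the treewidth of $I(H)$, and note that $\tw(H)\le|V(H)|$.
In bounded rank, this agrees with the usual treewidth of $H$ up to a constant factor.
Logarithms are to base two.

\begin{definition}
Let $H=(V,E)$.
For $\varphi:V\to\{0,1\}$, let $H_\varphi$ be the image of $H$ under $v\mapsto(v,\varphi(v))$.
The \emph{double} $H^{(2)}$ is the union of all $H_\varphi$.
We denote by $\xi(H)$ the least size of a relaxation for $H^{(2)}$ that is exact on every $H_\varphi$.
\end{definition}

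If $H$ has rank $r$, then $H^{(2)}$ has rank $r$, $2|V|$ nodes and at most $2^r|E|$ edges.
Projecting onto one copy gives $\xi(H)\ge\xc(\ML(H))$.

A graph $\Gamma$ is an \emph{induced minor} of a graph $J$ if there are disjoint connected vertex sets in $J$, one for each vertex of $\Gamma$, that are adjacent exactly when the corresponding vertices are.
We use the following known results.
\begin{enumerate}[label=(K\arabic*)]
\item\label{k:factor}
If a polyhedron of size $s$ contains given points and satisfies given inequalities, then the matrix of their slacks has nonnegative rank at most $s+1$~\cite{Yan,BFPS}.
\item\label{k:udisj}
There is a constant $\gamma>0$ with the following property.
Let $\kappa\ge1$, and let $S$ be a nonnegative matrix with rows and columns indexed by the subsets of a $q$-element set.
If $S_{a,b}=\kappa$ whenever $a\cap b=\varnothing$ and $S_{a,b}=\kappa-1$ whenever $|a\cap b|=1$, then $S$ has nonnegative rank at least $2^{\gamma q/\kappa}$~\cite{BrMo,BrPo}.
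\item\label{k:grid}
The multilinear polytope of the $\ell\times\ell$ grid graph has size $2^{\Omega(\ell)}$~\cite{AFHMS}.
\item\label{k:korhonen}
There is an integer-valued function $f(k,\Delta)=O(k^{10}+2^{\Delta^5})$ such that every graph of maximum degree at most $\Delta$ and treewidth at least $f(k,\Delta)$ has the $k\times k$ grid as an induced minor~\cite{Kor}.
\item\label{k:wall}
Every graph of sufficiently large treewidth $\tau$ has a grid minor of side length $\tau^{\Omega(1)}$~\cite{CC}.
Hence it contains a subdivided wall with $\tau^{\Omega(1)}$ rows and columns as a subgraph.
\item\label{k:stable}
A graph with $p$ vertices whose largest complete minor has $h$ vertices has a stable set of size at least $p/(2h)$~\cite{DM}.
\end{enumerate}

\section{Two obstructions}
\label{sec:obstructions}

Let $Q$ be a connected subgraph of $I(H)$ with at least two vertices.
We say that $Q$ \emph{visits} the nodes of $H$ that are vertices of $Q$.
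It \emph{touches} every node contained in an edge of $H$ that is a vertex of $Q$.
Every visited node is touched.
The nodes that are touched but not visited are what distinguishes hypergraphs from graphs: a zero at such a node makes a monomial of $Q$ vanish.

\subsection{Grids}

\begin{lemma}
\label{lem:grid}
If $I(H)$ has the $k\times k$ grid as an induced minor, with $k\ge10$, then $\xc(\ML(H))\ge2^{\Omega(k)}$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the grid of side length $\lfloor k/5\rfloor$.
Subdividing each edge of $\Gamma$ four times gives an induced subgraph of the $k\times k$ grid, and hence an induced minor of $I(H)$.
Let $B_a$ be the set representing $a\in V(\Gamma)$.
For $ab\in E(\Gamma)$, take a shortest path from $B_a$ to $B_b$ whose interior lies in the four sets that subdivide $ab$.
It has at least four interior vertices.
The second or the third of them is an edge $e_{ab}$ of $H$.

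Let $J$ be the subgraph of $I(H)$ induced by the sets $B_a$ and these paths.
Each $e_{ab}$ has exactly two neighbors in $J$.
Deleting all $e_{ab}$ leaves one component $J_a$ for each $a\in V(\Gamma)$, and the neighbors of $e_{ab}$ lie in $J_a$ and $J_b$.

Consider the face of $\ML(H)$ given by $z_v=1$ for the nodes outside $J$, and by $z_e=z_v$ for all incident pairs within each $J_a$.
Its vertices are exactly the assignments that equal one outside $J$ and take a constant value $x_a$ on the nodes of each $J_a$.
They satisfy $z_{e_{ab}}=x_ax_b$.
Thus the face projects onto $\ML(\Gamma)$, and \ref{k:grid} applies.
\end{proof}

We will use this obstruction in the following form.

\begin{lemma}
\label{lem:touching}
For every $r$ there is a constant $c_r$ such that the following holds.
Let $H$ have rank at most $r$ and $n\ge2$ nodes, and let $t\ge2^{(\log n)^{5/6}}$ be an integer with $\xc(\ML(H))<2^t$.
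Let $Q_1,\dots,Q_K$ be connected subgraphs of $I(H)$ with at least two vertices each, and let $W$ be the set of nodes they visit.
Suppose that any two of them touch a common node of $W$, and that each node of $W$ is touched by at most $D$ of them, where $D\ge1$.
Then $K<t^{c_r}D$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:grid}, there is $k=O(t)$ such that $I(H)$ has no $k\times k$ grid as an induced minor.
Put
\[
  c:=\lceil(\log n)^{1/6}\rceil+1,\qquad \Delta:=\max\{r,6c\},\qquad g:=c\,(f(k,\Delta)+1).
\]
Then $t^c>n$.
Moreover, $2^{\Delta^5}\le t^{O(1)}$ and so $g\le t^{O(1)}$, with constants depending only on $r$.
It suffices to derive a contradiction from $K\ge tg^2D$.

Choose $g^2$ of the $K$ subgraphs uniformly at random.
A given node of $W$ is touched by at least $c$ chosen subgraphs with probability at most $(Dg^2/K)^c\le t^{-c}<1/n$.
We can therefore fix a choice in which every node of $W$ is touched fewer than $c$ times.
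Assign the chosen subgraphs bijectively to the vertices of a $g\times g$ grid.
For each pair that is adjacent in the grid, select a node of $W$ touched by both, and call it a terminal of both.

Let $Q$ be a chosen subgraph.
Any two of its terminals are joined by a sequence of edges of $H$ belonging to $Q$, in which consecutive edges share a node of $W$.
In a shortest such sequence, every node of $W$ lies in at most two edges.
Join one terminal of $Q$ to each of the others by a shortest sequence, using at most three sequences.
Let $Q'$ consist of the edges in these sequences and their nodes in $W$.

Let $J$ be the subgraph of $I(H)$ induced by the union of the sets $Q'$.
Its nodes have degree at most $6c$, so its maximum degree is at most $\Delta$.
Each $Q'$ is connected, and sets assigned to adjacent grid vertices intersect.
Every vertex of $J$ lies in fewer than $c$ of these sets; for an edge of $H$, this holds because it contains a node of $W$.
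Replacing each bag of a tree decomposition of $J$ by the sets $Q'$ that meet it gives a tree decomposition of the grid.
Hence $J$ has treewidth at least $g/c-1=f(k,\Delta)$.
By \ref{k:korhonen}, this contradicts the choice of $k$.
\end{proof}

\subsection{Many strands through few nodes}

A \emph{strand} is a path $u_1,e_1,u_2,e_2,\dots,u_\ell,e_\ell$ in $I(H)$ that starts with a node and ends with an edge.
The second obstruction uses the different copies of $H$ in its double.

\begin{lemma}
\label{lem:strands}
Let $H$ have rank at most $r$ and $n\ge2$ nodes, let $X$ be a nonempty set of nodes, and let $m\ge1$.
Let $\cP$ be a family of at least $m|X|$ strands.
Suppose that each of them touches at least $m$ nodes of $X$, visits no node of $X$, and touches no node visited by another strand of $\cP$.
Then
\[
  \log(\xi(H)+1)\ge\frac{\gamma m}{12\,r\log n}.
\]
\end{lemma}

\begin{proof}
Put $T:=|\cP|$ and $\alpha:=6rT/m$.
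Call an index $i$ of a strand \emph{fresh} if $e_i$ contains a node of $X$ that lies in none of $e_1,\dots,e_{i-1}$.
Every strand has at least $m/r$ fresh indices.
Choose a fresh index $i(P)$ for each $P\in\cP$, uniformly and independently.

We say that $Z\subseteq X$ \emph{selects} $P$ if the first edge of $P$ that meets $Z$ has index $i(P)$.
A fixed $Z$ selects the strands independently, each with probability at most $r/m$.
By the Chernoff bound, it selects at least $\alpha$ strands with probability at most $2^{-\alpha}$.
Since $\alpha>|X|$, we can fix the indices so that every $Z\subseteq X$ selects fewer than $\alpha$ strands.

\medskip\noindent\textbf{A valid inequality.}
Write $u_j^P$ and $e_j^P$ for the nodes and edges of $P$, and let $A_P:=\{u^P_1,\dots,u^P_{i(P)}\}$.
Let $V_0$ be the set of nodes outside $X$ and outside all $A_P$.
Define
\[
  \psi(z):=\sum_{v\in V_0}(1-z_v)+\sum_{P\in\cP}\Big(z_{e^P_{i(P)}}+\sum_{j<i(P)}\big(z_{u^P_j}-z_{e^P_j}\big)\Big).
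\]
Each term is a nonnegative integer at every vertex of $\ML(H)$.

Let $z$ be a vertex with $\psi(z)=0$, and let $Z:=\{v\in X:z_v=0\}$.
Suppose that $z_{u_1^P}=1$.
Following the strand, we see that all $e^P_j$ with $j<i(P)$ and all nodes of $A_P$ have value one.
The edge $e^P_{i(P)}$ has value zero, so it contains a node of value zero.
This node is not in $V_0$ or $A_P$, and it is not visited by another strand.
It therefore belongs to $Z$, so $Z$ selects $P$.
Hence $\sum_P z_{u_1^P}\le\alpha$.
At all other vertices we have $\psi(z)\ge1$.
Thus
\begin{equation}
\label{eq:cut}
  \alpha-\sum_{P\in\cP}z_{u_1^P}+T\,\psi(z)\ge0
\end{equation}
is valid for $\ML(H)$.

\medskip\noindent\textbf{Disjoint blocks.}
For each $P$, choose as its \emph{target} a node of $X$ that first appears in $e^P_{i(P)}$.
Let $T_1\ge\dots\ge T_{|X|}$ be the numbers of strands with each target.
They sum to $T$, so some $q$ satisfies
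\[
  qT_q\ge\frac{T}{1+\ln|X|}\ge\frac{T}{2\log n}.
\]
Put $g:=T_q$, and let $X'$ consist of the $q$ most frequent targets.
For $v\in X'$, choose $g$ strands with target $v$, and let $B_v$ consist of $v$ and their sets $A_P$.
The blocks $B_v$ are pairwise disjoint.

Let $x^0$ be zero on all sets $A_P$ and one elsewhere.
At $x^0$ we have $\psi=0$, so \eqref{eq:cut} has slack $\alpha$.
Now flip all values in one block $B_v$.
On each of the $g$ chosen strands, the edges before index $i(P)$ get value one, since they avoid $v$ and the nodes of other strands.
The edge with index $i(P)$ contains $v$ and keeps value zero.
On every other strand, $A_P$ remains zero.
Hence $\psi$ is still zero, and the slack is $\alpha-g$.
In particular, $\alpha\ge g$.

\medskip\noindent\textbf{The slack matrix.}
For $a\subseteq X'$, let $\varphi_a$ be the indicator function of $\bigcup_{v\in a}B_v$, and write \eqref{eq:cut} on the copy $H_{\varphi_a}$.
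For $b\subseteq X'$, define a vertex of $\ML(H^{(2)})$ as follows.
On $V\times\{0\}$ it is $x^0$, and on $V\times\{1\}$ it is $x^0$ with the blocks $B_v$, $v\in b$, flipped.
Its restriction to $H_{\varphi_a}$ is $x^0$ with exactly the blocks indexed by $a\cap b$ flipped.

The resulting slack matrix, divided by $g$, satisfies \ref{k:udisj} with $\kappa=\alpha/g$.
Since $q/\kappa=qg/\alpha\ge m/(12r\log n)$, the claim follows from \ref{k:factor}.
\end{proof}

\section{The dichotomy}
\label{sec:dichotomy}

A wall in $I(H)$ provides many disjoint strands, but they may touch each other too often for either obstruction to apply.
In that case we use the frequently touched nodes as a new set $X$ and cut the strands into shorter ones.
Each repetition enlarges $X$ so much that the process cannot go on for long.

Until the end of the proof of Theorem~\ref{thm:lower}, let $H$ have rank at most $r$ and $n\ge2$ nodes.
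Implicit constants depend only on $r$.
Let $t$ be the least integer with
\[
  t>\log\xi(H)\qquad\text{and}\qquad t\ge2^{(\log n)^{5/6}}.
\]
Then Lemma~\ref{lem:touching} applies, and we put $d:=t^{c_r}$.
Fix an integer $m\ge r$ with $m=O(t\log n)$ and $\gamma m/(12r\log n)\ge t+1$.
For this $m$, no family as in Lemma~\ref{lem:strands} exists.
Finally, put $M:=32dm^2$, so that $\log M=O(\log t)$.

\begin{definition}
A \emph{system of density $\rho$} is a pair $(X,\cP)$, where $X$ is a nonempty set of nodes and $\cP$ is a family of at least $\rho|X|$ vertex-disjoint strands, each touching at least $m$ nodes of $X$.
\end{definition}

\begin{lemma}
\label{lem:cutting}
Let $\cP$ be a family of vertex-disjoint strands, and let $X$ be a nonempty set of at least $|\cP|/8$ nodes.
If each node of $X$ is touched by at least $D\ge32m$ strands of $\cP$, then there is a system $(X,\cP')$ of density $D/(4m)$.
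\end{lemma}

\begin{proof}
Traverse each strand, and cut after an edge as soon as the current piece touches at least $m$ nodes of $X$.
Each completed piece is a strand that touches fewer than $m+r\le2m$ nodes of $X$.
The remainder touches fewer than $m$.
A strand that touches $y$ nodes of $X$ thus yields at least $y/(2m)-1$ completed pieces.
Their total number is at least $D|X|/(2m)-8|X|\ge D|X|/(4m)$.
\end{proof}

\begin{lemma}
\label{lem:growth}
If there is a system $(X,\cP)$ of density $\rho\ge8M$, then there is a system $(X',\cP')$ of density $\rho/M$ with $|X'|\ge\rho|X|/2$.
\end{lemma}

\begin{proof}
Put $D:=\rho/(8dm)\ge32m$.
Call a strand of $\cP$ \emph{heavy} if it visits a node touched by more than $D$ strands of $\cP$.
We claim that at least half of the strands are heavy.

Suppose not.
At most $|X|\le|\cP|/4$ strands visit $X$.
Hence the family $\mathcal{L}$ of strands that are not heavy and do not visit $X$ has at least $|\cP|/4$ members.
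Form a graph on $\mathcal{L}$ in which two strands are adjacent if one touches a node visited by the other.

Consider a complete minor of this graph.
The strands in each branch set together induce a connected subgraph of $I(H)$.
Any two of these subgraphs touch a common node visited by one of them, and every visited node is touched by at most $D$ of them.
By Lemma~\ref{lem:touching}, the minor has fewer than $dD$ vertices.
By \ref{k:stable}, there is a stable set of size at least
\[
  \frac{|\mathcal{L}|}{2dD}\ge\frac{\rho|X|}{8dD}=m|X|.
\]
This is a family as in Lemma~\ref{lem:strands}, which contradicts the choice of $m$ and proves the claim.

Form $X'$ by choosing, from each heavy strand, a visited node that is touched by more than $D$ strands.
The strands are disjoint, so $|X'|\ge|\cP|/2\ge\rho|X|/2$.
Lemma~\ref{lem:cutting} gives a system on $X'$ of density $D/(4m)=\rho/M$.
\end{proof}

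\begin{theorem}
\label{thm:lower}
For every $r$ there is a constant $C$ such that every hypergraph $H$ of rank at most $r$, with $n$ nodes and at least one edge, satisfies
\[
  \log\tw(H)\le C\sqrt{\log n\cdot\log\log\xi(H)}+C(\log n)^{11/12}.
\]
\end{theorem}

\begin{proof}
By the definition of $t$, it suffices to prove $\log\tw(H)=O(\sqrt{\log n\log t})$.
This is clear if $t\ge n$ or if $\tw(H)$ is bounded by a constant, so assume otherwise.

Take a wall in $I(H)$ as in \ref{k:wall}.
Discard its outer rows and columns, and remove at most one vertex from each end of the others.
We obtain vertex-disjoint strands $R_1,\dots,R_K$ and vertex-disjoint strands $C_1,\dots,C_K$ such that every $R_i$ meets every $C_j$, where $K\ge\tw(H)^{\Omega(1)}$.
Put $\rho_0:=K/(16dm)$.
If $\rho_0<64M^2$, then $\log K=O(\log t)$ and we are done.
We therefore assume $\rho_0\ge64M^2$.

We first construct a system of density $\rho_0$.
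Let $Q_i:=R_i\cup C_i$ and $D:=K/(2d)$.
The subgraphs $Q_i$ and $Q_j$ touch a common node visited by $R_i$.
Indeed, a common vertex of $R_i$ and $C_j$ is either such a node or an edge containing one.
By Lemma~\ref{lem:touching}, fewer than $dD=K/2$ of the $Q_i$ visit only nodes touched by at most $D$ of the $Q_j$.
Every node is visited by at most two of the $Q_i$.
Hence at least $K/4$ nodes are each touched by more than $D$ of them.
By symmetry between rows and columns, we may assume that at least $K/8$ nodes are each touched by more than $D/2\ge32m$ of the strands $R_i$.
Lemma~\ref{lem:cutting} gives a system of density $D/(8m)=\rho_0$.

Let $s:=\lfloor\log\rho_0/(2\log M)\rfloor$.
For $0\le i\le s$ we have $\rho_0/M^i\ge\sqrt{\rho_0}\ge8M$, so we can apply Lemma~\ref{lem:growth} a total of $s+1$ times.
Each application multiplies $|X|$ by at least $\sqrt{\rho_0}/2\ge\rho_0^{1/4}$.
Since $|X|\le n$ throughout,
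\[
  \log n\ge\frac{s+1}{4}\log\rho_0\ge\frac{(\log\rho_0)^2}{8\log M}.
\]
Thus $\log K=\log\rho_0+O(\log t)=O(\sqrt{\log n\log t})$.
\end{proof}

\begin{theorem}
\label{thm:dichotomy}
Let $\cH$ be a class of hypergraphs of rank at most a constant $r$.
Let $w(n)$ be the least positive integer that bounds the treewidth of all members of $\cH$ with at most $n$ nodes.
\begin{enumerate}[label=(\roman*)]
\item
If $w(n)=n^{o(1)}$, then every hypergraph with $n$ nodes has an $\cH$-exact relaxation of size $2^{n^{o(1)}}$.
\item
Otherwise, there are $\delta>0$ and infinitely many hypergraphs $G$ of rank at most $r$ for which every $\cH$-exact relaxation has size at least $2^{|V(G)|^\delta}$.
\end{enumerate}
Moreover, if all hypergraphs of rank at most $r$ have $\cH$-exact relaxations of polynomial size, then $w(n)\le2^{O((\log n)^{11/12})}$.
\end{theorem}

\begin{proof}
For (i), leave the variables of edges with more than $r$ nodes unconstrained.
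At most $n^r$ edges remain.
Theorem~\ref{thm:separation} below, whose proof does not use this section, gives a relaxation of size $n^{O(r\,w(n))}$.

In case (ii), there are $\varepsilon>0$ and arbitrarily large $H\in\cH$ with $\tw(H)\ge n^\varepsilon$, where $n=|V(H)|$.
For large $n$, Theorem~\ref{thm:lower} gives $\log\log\xi(H)\ge(\varepsilon/2C)^2\log n$.
Take $G=H^{(2)}$ and any positive $\delta<(\varepsilon/2C)^2$.

The last assertion follows from Theorem~\ref{thm:lower} with $\xi(H)\le n^{O(1)}$.
\end{proof}

\section{Relation to extension complexity}
\label{sec:example}

We now show that Theorem~\ref{thm:lower} fails if $\xi(H)$ is replaced by $\xc(\ML(H))$.
The example is a hypergraph version of a construction of Pohoata~\cite{Poh} and Davies~\cite{Dav}.
For $q\ge2$, let $H_q$ have nodes $h_1,\dots,h_q$ and $u_{j,l}$ for $1\le j\le q$ and $0\le l\le q$.
Its edges are
\[
  e_{j,l}:=\{u_{j,l-1},\,u_{j,l},\,h_l\}\qquad(1\le j,l\le q).
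\]

\begin{proposition}
\label{prop:example}
We have $\xc(\ML(H_q))=O(q^4)$, whereas $\xi(H_q)\ge2^{q^{\Omega(1)}}$.
\end{proposition}

\begin{proof}
The hypergraph $H_q$ has $q^2+2q$ nodes, and $I(H_q)$ has a $K_{q,q}$ minor.
Hence $\tw(H_q)\ge q$, and Theorem~\ref{thm:lower} gives the lower bound.

For the upper bound, consider the digraph on $\{0,\dots,q+1\}$ with all arcs $(i,i')$, $i<i'$.
For an arc $a=(i,i')$, let $P_a$ be the convex hull of the following vectors.
The values of $u_{j,l}$ with $i\le l<i'$ are arbitrary binary numbers.
For $i<l<i'$ we have $z_{h_l}=1$ and $z_{e_{j,l}}=z_{u_{j,l-1}}z_{u_{j,l}}$.
All other entries are zero.
Then $P_a$ is a copy of the multilinear polytope of a forest, and it has $O(q^2)$ facets~\cite{Pad}.

The vertices of $\ML(H_q)$ are exactly the sums of one such vector for each arc of a path from $0$ to $q+1$.
The interior of the path consists of the indices $l$ with $z_{h_l}=0$.
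Since a unit flow is a convex combination of paths,
\[
  \ML(H_q)=\Big\{\sum_a z^a : z^a\in\phi_aP_a\text{ for all }a,\ \phi\text{ is a unit flow from }0\text{ to }q+1\Big\}.
\]
Homogenizing the descriptions of the $P_a$ gives $O(q^4)$ inequalities.
\end{proof}

\section{Separation algorithm}
\label{sec:separation}

In this section the rank is arbitrary.
Let $G=(V,E)$ with $V=[n]:=\{1,\dots,n\}$, and put $N:=|V|+|E|$.
We extend the Sherali--Adams relaxation so that it can condition on the first zero in an intersection of edges.
Disjunctions of this kind appear in the work of Bienstock and Zuckerberg~\cite{BZ}, and intersections of two edges are the auxiliary nodes of~\cite{DW}.

A \emph{generator} is an edge, a singleton, or a set $[j]$ with $0\le j\le n$.
A \emph{$k$-set} is a possibly empty union of intersections of generators, written with at most $k$ generators in total.
Let $R_k(G)$ be the projection onto $z$ of the system consisting of $y_\varnothing=1$, $y_{\{v\}}=z_v$ for $v\in V$, $y_e=z_e$ for $e\in E$, and
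\begin{equation}
\label{eq:cell}
  \sum_{Y\subseteq Z}(-1)^{|Y|}\,y_{U\cup Y}\ge0
  \qquad\text{for all $k$-sets $U$ and all $Z\subseteq V\setminus U$ with $|Z|\le k$.}
\end{equation}
There are $N^{O(k)}$ variables and inequalities.
Substituting $y_S=\prod_{v\in S}x_v$ turns the left-hand side of \eqref{eq:cell} into the indicator function of the \emph{$k$-cell}
\[
  \{x\in\{0,1\}^V : x_v=1\ \forall v\in U,\ x_v=0\ \forall v\in Z\}.
\]
Hence $R_k(G)$ contains $\ML(G)$.
The monomials are linearly independent.
A feasible $y$ therefore assigns a well-defined, nonnegative and additive \emph{mass} $\lambda$ to disjoint unions of $k$-cells, and the whole cube has mass one.

The next definition combines tree decompositions with the gluing along chains used by Del Pia and Khajavirad~\cite{DK24}.

\begin{definition}
Let $H$ be a partial hypergraph of $G$.
Let $\cU$ be a family of nonempty subsets of $V(H)$ that contains all singletons and all edges of $H$.
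Let $\prec$ be a strict partial order on $\cU$ such that $A\prec B$ implies $A\subsetneq B$, and $\{v\}\preceq B$ whenever $v\in B$.
A \emph{chain decomposition} is a sequence of \emph{bags} $\cB_1,\dots,\cB_s$ with union $\cU$ such that, with $\cU_j:=\cB_1\cup\dots\cup\cB_j$, the following hold for every $j$.
\begin{enumerate}[label=(D\arabic*)]
\item\label{d:cover}
If $A\prec B$ both lie in $\cU_j$, then one of the first $j$ bags contains $B$ and a set $C$ with $A\preceq C\prec B$.
\item\label{d:glue}
The family $\cA_j:=\cB_j\cap\cU_{j-1}$ is a chain or is contained in an earlier bag.
\end{enumerate}
The \emph{width} is the largest size of an antichain in a bag.
The \emph{cost} is the least $c$ such that every member of $\cU$ is an intersection of at most $c$ generators.
\end{definition}

\begin{lemma}
\label{lem:chain}
If $H$ has a chain decomposition of width at most $w$ and cost at most $c$, then $R_k(G)$ is exact on $H$ for every $k\ge2w(2c+1)$.
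\end{lemma}

\begin{proof}
Call a set \emph{full} at $x$ if all its nodes have value one.
The \emph{state} of $x$ on a bag lists the full members of the bag.
For each member that is minimal among the non-full members of the bag, it also records a \emph{pointer}, namely the first node of that member with value zero.
We only consider states attained by some $x$.

Let $S_j(\sigma)$ be the set of points with state $\sigma$ on $\cB_j$.
It is described by ones on the at most $w$ maximal full members and, for each of the at most $w$ pointers $v$ of a member $B$, by a zero at $v$ and ones on $B\cap[v-1]$.
Hence every nonempty set $S_i(\sigma')\cap S_j(\sigma)$ is a $k$-cell.

Fix $z\in R_k(G)$ and a corresponding mass $\lambda$.
We construct random states $\sigma_1,\dots,\sigma_s$ with $\Pr[\sigma_j=\sigma]=\lambda(S_j(\sigma))$ and the following property.
\begin{itemize}
\item[($*$)]
For each $B\in\cA_j$, there is $i<j$ with $B\in\cB_i$ such that $\sigma_i$ and $\sigma_j$ agree on whether $B$ is full, and agree on its pointer if both record one.
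\end{itemize}
By ($*$), all bags containing $B$ agree on whether it is full.
Let $\eta_B\in\{0,1\}$ indicate this.
Once $j$ states have been constructed, \ref{d:cover} and induction on $|B|$ give $\eta_A\ge\eta_B$ for all $A\prec B$ in $\cU_j$.
To construct $\sigma_j$, we distinguish two cases.

\medskip\noindent\textbf{Case 1:} $\cA_j\subseteq\cB_i$ for some $i<j$.
Choose $\sigma_j=\sigma$ with conditional probability $\lambda(S_j(\sigma)\cap S_i(\sigma_i))/\lambda(S_i(\sigma_i))$.
This gives the required distribution.
The two states are attained by a common point, so ($*$) holds.

\medskip\noindent\textbf{Case 2:} $\cA_j$ is a chain $A_1\prec\dots\prec A_p$, possibly empty.
For each $a\in[p]$, choose an earlier bag $\cB_{i(a)}$ containing $A_a$.
If $a\ge2$, use \ref{d:cover} to choose it so that it also contains a set $C$ with $A_{a-1}\preceq C\prec A_a$.

Give $x$ the label $\infty$ if the whole chain is full.
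Otherwise, let $A_a$ be the first non-full member.
The label is $(a,v)$ if the state of $x$ on $\cB_{i(a)}$ records the pointer $v$ for $A_a$, and $(a,\bot)$ if it records none.
Define a random label in the same way from $\eta$ and the states $\sigma_{i(a)}$.

The probability of each label equals the mass of the points with that label.
Indeed, by monotonicity, the index of the first non-full member has the right distribution, because each $\eta_{A_a}$ does.
The label $(a,v)$ occurs exactly when the state on $\cB_{i(a)}$ records $v$ for $A_a$, since $C$ and hence $A_{a-1}$ are then full.
So this label has the right probability, and the same follows for $(a,\bot)$ by subtraction.

Let $\Lambda$ be the set of points with the drawn label.
The state on $\cB_j$ determines $a$, so each $S_j(\sigma)\cap\Lambda$ is a disjoint union of $k$-cells.
Choose $\sigma_j=\sigma$ with conditional probability $\lambda(S_j(\sigma)\cap\Lambda)/\lambda(\Lambda)$.
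This gives the required distribution, and ($*$) holds for $A_a$ with $i=i(a)$.

\medskip
Define $x^*_v:=\eta_{\{v\}}$ for $v\in V(H)$.
We claim that $\eta_B=\prod_{v\in B}x^*_v$ for all $B\in\cU$.
If $\eta_B=1$, this follows from monotonicity.
Otherwise, take a minimal $B'\preceq B$ with $\eta_{B'}=0$.
Every bag containing $B'$ records a pointer for it, and by ($*$) all these pointers are the same node $v$.
If $B'\ne\{v\}$, then \ref{d:cover} gives a bag containing $B'$ and a set $C\prec B'$ with $v\in C$.
The state of this bag forces $\eta_C=0$, contrary to minimality.
Hence $B'=\{v\}$ and $x^*_v=0$, which proves the claim.

Taking expectations writes the projection of $z$ as a convex combination of vertices of $\ML(H)$.
\end{proof}

A hypergraph has \emph{nest-set width} at most $t$~\cite{Lan} if its nodes can be partitioned into sets $N_1,\dots,N_s$ of size at most $t$ with the following property.
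Put $W_j:=N_1\cup\dots\cup N_j$.
For every $j$, the sets $e\cap W_{j-1}$, where $e$ ranges over the edges meeting $N_j$, form a chain under inclusion.

\begin{theorem}
\label{thm:separation}
Let $G$ be any hypergraph.
The relaxation $R_k(G)$ has size $N^{O(k)}$, and for fixed $k$ it can be separated in strongly polynomial time.
It is exact on every partial hypergraph $H$ that
\begin{enumerate}[label=(\roman*)]
\item satisfies $\tw(H)\le t$, provided that $k\ge6(t+1)$; or
\item has nest-set width at most $t$, provided that $k\ge2^{t+1}(2t+3)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For fixed $k$ and given $z$, the system defining $R_k(G)$ has a polynomial-size matrix with entries $0,\pm1$.
Tardos's algorithm~\cite{Tar} finds a feasible $y$ or a Farkas certificate in strongly polynomial time.
The certificate yields an inequality that is valid for $R_k(G)$ and violated by $z$.
It remains to construct decompositions for Lemma~\ref{lem:chain}.

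(i) Let $\cU$ consist of the singletons and edges of $H$, with the relations $\{v\}\prec e$ for $v\in e$ only.
List the bags of a rooted tree decomposition of $I(H)$ with parents before children.
Each $\cA_j$ with $j>1$ lies in the parent bag, which gives \ref{d:glue}.
If $\{v\}\prec e$ both lie in $\cU_j$, take any bag containing both.
The nearest of the first $j$ bags also contains both, which gives \ref{d:cover}.
The width is at most $t+1$ and the cost is one.

(ii) Let $\cU$ consist of the singletons and all nonempty intersections of one or more edges of $H$, ordered by inclusion.
We first bound the cost.
Suppose that no edge can be omitted from $e_1\cap\dots\cap e_p$, where $p\ge2$.
Then there are nodes $v_1,\dots,v_p$ such that $v_i$ lies in all these edges except $e_i$.
Let $j$ be the largest index such that $N_j$ contains one of these nodes.
If two of them, $v_i$ and $v_{i'}$, were in $W_{j-1}$, then $e_i$ and $e_{i'}$ would both meet $N_j$ and be incomparable on $W_{j-1}$.
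Hence $p\le t+1$, and the cost is at most $t+1$.

For a nonempty set $X$ contained in a member of $\cU$, let $\cl(X)$ be the smallest such member.
Define
\begin{align*}
  \cU_j&:=\{B\in\cU : B\cap W_j\ne\varnothing,\ B=\cl(B\cap W_j)\},\\
  \cA_j&:=\{\cl(B\cap W_{j-1}) : B\in\cU\text{ meets both }N_j\text{ and }W_{j-1}\},\\
  \cB_j&:=\cA_j\cup\{B\in\cU_j : B\cap N_j\ne\varnothing\}.
\end{align*}
The families $\cU_j$ increase from $\varnothing$ to $\cU$, and every member of $\cU_j\setminus\cU_{j-1}$ meets $N_j$.
Furthermore, $\cA_j\subseteq\cU_{j-1}$, and every member of $\cU_{j-1}$ that meets $N_j$ lies in $\cA_j$.
Thus $\cU_j$ is the union of the first $j$ bags and $\cA_j=\cB_j\cap\cU_{j-1}$, as the notation suggests.

The sets $B\cap W_{j-1}$, for $B\in\cU$ meeting $N_j$, form a chain.
So $\cA_j$ is a chain, which gives \ref{d:glue}.
Two members of $\cB_j$ with the same intersection with $N_j$ are comparable on $W_j$.
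They are the closures of their intersections with $W_j$, and so they are comparable.
The width is therefore at most $2^t$.

We verify \ref{d:cover} by induction on $j$.
Let $A\subsetneq B$ lie in $\cU_j$, but not both in $\cU_{j-1}$.
If $A$ meets $N_j$, then both sets lie in $\cB_j$ and we take $C=A$.
Otherwise $A\in\cU_{j-1}$ and $B\notin\cU_{j-1}$.
Then $B$ and $C:=\cl(B\cap W_{j-1})$ lie in $\cB_j$, and $A\subseteq C\subsetneq B$.
\end{proof}

The hypergraph with edges $[2],[3],\dots,[n]$ has nest-set width one and treewidth $\Omega(n)$.
Hence the bound on the rank cannot be dropped from Theorem~\ref{thm:dichotomy}.

\section{Discussion and conclusions}
\label{sec:conclusions}

In fixed degree, passing from one support to all its copies, as Del Pia and Walter did for cycles, is possible with subexponential linear relaxations exactly for classes of subpolynomial treewidth.
A compact formulation for each support is not enough.

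Our results do not characterize the classes with relaxations of \emph{polynomial} size.
In bounded rank, bounded treewidth is sufficient and treewidth $2^{O((\log n)^{11/12})}$ is necessary.
The proof loses in two places: the exponential dependence on $\Delta$ in \ref{k:korhonen}, and the factor $M$ in each application of Lemma~\ref{lem:growth}.
We do not know whether polynomial size forces polylogarithmic treewidth.

The lower bound concerns linear relaxations that imply all valid inequalities on the given supports.
It does not exclude efficient separation of a subfamily of these inequalities, or separation by other means.
In particular, it would be interesting to know whether a semidefinite relaxation of polynomial size can be exact on all copies of the hypergraphs $H_q$.
Finally, in unbounded rank the right replacement for treewidth is unknown.

\end{document}
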